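# Identification of Partial Symmetric Functions of Unknown Type

Claude

*Autonomous unpublished manuscript*

## Abstract

A disjunction, parity, or threshold function of $k$ out of $n$ variables can be identified with $O(k\log\frac{2n}{k})$ membership queries. We ask whether this remains true if the function of the at most $k$ essential variables is only known to be symmetric and nonconstant. For error-free randomized algorithms it does. For deterministic algorithms it does if and only if $\min\{k,n/k\}$ is bounded. For $n$ large compared with $k$, deterministic algorithms need $\Omega(k^{3/2}\log n)$ queries. If in addition each function value is taken on at least $r\ge\sqrt k$ Hamming weights, their complexity is $\Theta(\frac{k^2}{r}\log n)$. Without a bound on $k$, exactly $2n$ queries are needed. The promise $k\le n/2$ saves only $o(n)$ of them.

**Key words:** Symmetric Boolean functions, attribute-efficient learning, hitting sets, randomization.

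## 1 Introduction

Consider a gate with $n$ input wires, some of which are disconnected. We want to determine the function that it computes by membership queries [2]. Uehara, Tsuchida, and Wegener [12] studied this problem for disjunction, parity, and threshold gates. For $k\le n/2$ connected wires, they showed in each case that a deterministic algorithm meets the information theoretic lower bound up to a constant factor.

All three gates are symmetric, but the algorithms of [12] are told the type of the gate. What is the price of not knowing it? A symmetric function of $k$ variables is described by $k+1$ bits, so the information theoretic bound is still $\Theta(k\log\frac{2n}{k})$. We show that the price is a constant factor with randomization and can be a power of $k$ without it.

Earlier work treats neighboring problems. Belovs [4] studies quantum algorithms for a symmetric gate that is known in advance. Unknown symmetric gates have been considered for learning from random examples, where the issue is running time [11]. For arbitrary functions of $k$ variables, Damaschke [6] showed that deterministic identification amounts to constructing universal sets; see also Bshouty and Costa [5]. We use the same adversary, who answers 0 as long as possible. However, the hard functions in [5, 6] are conjunctions with negated variables, which are not symmetric.

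In our case the learner has to find a family that meets every set $S$ of at most $k$ elements in every cardinality $0,\ldots,|S|$. Families that achieve a single prescribed cardinality are well studied. Examples are locally thin families [1], selective families [7, 10], and bisecting families [3]. To our knowledge, the best lower bound for our problem that follows from this literature has the order of the information theoretic bound. We start from the parity argument of Alon, Fachini, and Körner [1] and show that its cost has to be paid separately in up to $\sqrt k$ ranges of cardinalities.

Section 2 defines the classes and lists the results. Section 3 contains the algorithms. The lower bounds for few and for many essential variables are proved in Sections 4 and 5.

## 2 Preliminaries and basic lower bounds

Queries are subsets of $[n]=\{1,\ldots,n\}$. For $S\subseteq[n]$ and $J\subseteq\{0,\ldots,|S|\}$ let
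$$f_{S,J}(A)=1\iff |A\cap S|\in J .$$
The class $\mathsf{SYM}$ consists of all these functions. A nonconstant $f_{S,J}$ depends on exactly the elements of $S$, which are called *essential*. Such a function therefore determines $S$ and $J$.

For integers $1\le k\le n$ and $1\le r\le (k+1)/2$, the class $\mathsf{SYM}_r(k)$ consists of those $f_{S,J}$ for which $|S|\le k$ and both $J$ and $\{0,\ldots,|S|\}\setminus J$ have at least $r$ elements. Thus $\mathsf{SYM}(k):=\mathsf{SYM}_1(k)$ is the class of nonconstant symmetric functions of at most $k$ variables. Unlike in [12], $k$ is an upper bound on $|S|$.

The *complexity* of a class is the least depth of a decision tree that identifies each of its members. We count queries only. Algorithms are deterministic unless stated otherwise, and all implied constants are absolute. We write $\log$ for the binary logarithm, measure entropy $H$ with the natural logarithm, and put
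$$L=\log\frac{2n}{k}.$$

| Class | Conditions | Lower bound | Upper bound |
|---|---|---|---|
| $\mathsf{SYM}(k)$ | randomized, error-free | $\Omega(kL)$ | $O(kL)$ |
| $\mathsf{SYM}(k)$ | none | $\Omega(kL\min\{\sqrt k,L^{1/4}\})$ | $O(\min\{k^2L,n\})$ |
| $\mathsf{SYM}(k)$ | $n\ge 2^{k^2}$ | $\Omega(k^{3/2}\log n)$ | $O(k^2\log n)$ |
| $\mathsf{SYM}_r(k)$ | $r\ge\max\{\sqrt k,\,k/L^{1/4}\}$ | $\Omega(k^2L/r)$ | $O(k^2L/r)$ |
| $\mathsf{SYM}(k)$ | $k\ge\lfloor n/2\rfloor$ | $2n-O(n^{3/4}\log^{1/4}n)$ | $2n$ |
| $\mathsf{SYM}$ | none | $2n$ | $2n$ |

Table 1: Bounds on the number of queries

**Theorem 1** We have $2^{kL/2}\le|\mathsf{SYM}_r(k)|<e^{3kL}$. Hence $kL/2$ queries are necessary for $\mathsf{SYM}_r(k)$, even in expectation for error-free randomized algorithms.

**Proof.** There are at least $(n/k)^k$ sets $S$ of size $k$ and at least $2^{k/2}$ sets $J$ of size $\lfloor (k+1)/2\rfloor$. The total number of pairs $(S,J)$ is at most $(en/k)^k2^{k+1}<e^{3kL}$. Finally, any $M$ leaves of a binary tree have average depth at least $\log M$. ∎

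A family $\mathcal A$ of queries is a *hitting set* for a class $F$ if no $f\in F$ vanishes on all of $\mathcal A$.

**Lemma 2** Let a decision tree of depth $D$ identify a class $F$ of nonconstant functions.

(i) $F$ has a hitting set of size at most $D+1$.

(ii) Let $\mathcal A$ consist of the first $m$ queries on the path where all answers are 0, or of all its queries if the path is shorter. If $M\ge2$ functions of $F$ vanish on $\mathcal A$, then $D\ge m+\log M$.

**Proof.** At most one function reaches the end of this path, and one more query hits it. This gives (i). In (ii) the path must have more than $m$ queries, and the subtree reached after $m$ of them has at least $M$ leaves. ∎

## 3 Upper bounds

The only expensive step is to find two queries with different answers. For the remaining work we use selectors [7, 10], whose random construction we include.

**Lemma 3** If two queries with different answers are known, a function $f\in\mathsf{SYM}(k)$ can be identified with $O(kL)$ further queries.

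**Proof.** Let $f=f_{S,J}$. One of the two queries, say $A$, satisfies $f(A)\ne f(\emptyset)$. Binary search on a maximal chain from $\emptyset$ to $A$ finds a set $B$ and an element $b\notin B$ with $f(B)\ne f(B\cup\{b\})$. This takes $\lceil\log n\rceil=O(kL)$ queries, and $b$ is essential.

To *test* a set $Y$ with $b\notin Y$, we compare $f(B\cup Y)$ with $f(B)$, and $f((B\cup\{b\})\setminus Y)$ with $f(B\cup\{b\})$. If $|Y\cap S|=1$, one of the comparisons shows a difference. Whenever there is a difference, binary search between the two compared sets finds an essential element of $Y$ with $\lceil\log|Y|\rceil$ queries.

Say that $Y$ *isolates* $z$ in $R$ if $Y\cap R=\{z\}$. Let $1\le u\le k$, and form $Y$ by $q=\lfloor n/u\rfloor$ independent uniform draws from $[n]$. If $|R|=u$, $Z\subseteq R$, and $|Z|\ge u/2$, then $Y$ isolates an element of $Z$ in $R$ with probability at least
$$q\,\frac{|Z|}{n}\Bigl(1-\frac un\Bigr)^{q-1}\ge\frac1{4e}.$$
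There are at most $(2en/u)^u$ pairs $(R,Z)$. Hence there is a list of $O(u\log\frac{2n}{u})$ sets, each of size at most $n/u$, such that in every $u$-set fewer than $u/2$ elements fail to be isolated.

We use these lists for $u=k,\lfloor k/2\rfloor,\lfloor k/4\rfloor,\ldots,1$. Each set is tested once, after removal of the essential elements known at that time. Suppose that at most $u$ essential elements are unknown when the list for $u$ begins, and let $R$ be a $u$-set containing them. Each of them that is isolated in $R$ is found, so at most $\lfloor u/2\rfloor$ remain. The list costs $O(u\log\frac{2n}u)$ queries including the binary searches, and these costs sum to $O(kL)$. Once $S$ is known, $|S|+1$ queries determine $J$. ∎

**Theorem 4** (i) An error-free randomized algorithm identifies $\mathsf{SYM}(k)$ with an expected number of $O(kL)$ queries.

(ii) There exists a deterministic algorithm that identifies $\mathsf{SYM}_r(k)$ with $O(k^2L/r)$ queries.

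**Proof.** Choose $p$ uniformly in $[0,1]$ and put each element into $A$ independently with probability $p$. (This distribution is also used in [4].) By the beta integral, $|A\cap S|$ is uniform on $\{0,\ldots,|S|\}$. So for $f\in\mathsf{SYM}_r(k)$ each answer has probability at least $r/(k+1)$.

For (i), both answers appear after an expected number of $O(k)$ such queries, and Lemma 3 applies. For (ii), Theorem 1 and a union bound give $\lceil 3kL(k+1)/r\rceil$ queries that form a hitting set. The class is closed under negation, so every member takes both values on them. Lemma 3 applies again. ∎

**Remark.** If the type is known to be threshold or parity, $O(kL)$ deterministic queries suffice even when $|S|\le k$ is unknown. A nonconstant threshold function differs on $\emptyset$ and $[n]$. A nonconstant parity differs on $\emptyset$ and on some set of the lists in Lemma 3.

## 4 Few essential variables

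**Theorem 5** The complexity of $\mathsf{SYM}_r(k)$ is $\Omega(kLG)$, where
$$G=\min\Bigl\{\frac kr,\ \sqrt k,\ \frac{L^{1/3}}{\log^2(2L)}\Bigr\}.$$

We first describe the idea. If two sets have the same intersection parities with all queries, then their symmetric difference has no odd intersection. To exclude odd intersections in a short interval only, it should be enough to control the queries of one particular density. These form a small fraction of all queries.

The difficulty is that the two sets may overlap. Deleting the common part changes all intersection sizes and can move further queries into the interval. We therefore delete common elements in small batches and bound the entropy needed to record which queries come close.

For this we need a large part of the ground set on which the densities of the queries are stable. The next lemma is a variant of the known principle that a small loss of entropy removes most correlations; see Eldan [9].

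**Lemma 6** Let $\mathcal A$ be a family of $m$ subsets of $[n]$ and let $\lambda>0$. There is a nonempty $U\subseteq[n]$ with $\ln|U|\ge\ln n-m/\lambda$ such that, with $\mu_A=|A\cap U|/|U|$, every probability distribution $\nu$ on $U$ satisfies
$$\sum_{A\in\mathcal A}(\nu(A)-\mu_A)^2\le2\lambda\,(\ln|U|-H(\nu)+2).$$

**Proof.** Let $v_z\in\{0,1\}^{\mathcal A}$ be the incidence vector of $z\in[n]$, and let $\mu(V)$ be the mean of $v_z$ over a nonempty set $V$. Choose $U$ to maximize $\|\mu(U)\|^2+\lambda\ln|U|$, and put $\mu=\mu(U)$. Comparison with $[n]$ gives the bound on $|U|$.

Let $V\subset U$ have relative size $\rho\in(0,1)$. By the decomposition of variance and the maximality of $U$,
$$\begin{aligned}\rho\|\mu(V)-\mu\|^2&\le\rho\|\mu(V)\|^2+(1-\rho)\|\mu(U\setminus V)\|^2-\|\mu\|^2\\&\le\lambda\Bigl(\rho\ln\frac1\rho+(1-\rho)\ln\frac1{1-\rho}\Bigr)\le\lambda\rho\ln\frac e\rho .\end{aligned}$$

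For a unit vector $w$ let $Y(z)=\langle w,v_z-\mu\rangle$. Applying this inequality to $\{Y\ge y\}$ and $\{Y\le-y\}$ gives $\Pr[|Y|\ge y]\le2e^{1-y^2/\lambda}$ for $y>0$ and uniform $z\in U$. Hence
$$\mathbf E\,e^{Y^2/(2\lambda)}\le1+\int_1^\infty 2e\,y^{-2}\,dy<e^2 .$$
By Jensen's inequality, every real function $\varphi$ on $U$ satisfies $\mathbf E_\nu\varphi\le\ln|U|-H(\nu)+\ln\mathbf E\,e^{\varphi}$. Therefore
$$(\mathbf E_\nu Y)^2\le\mathbf E_\nu Y^2\le2\lambda(\ln|U|-H(\nu)+2).$$
Now choose $w$ in the direction of $\mathbf E_\nu v_z-\mu$. ∎

**Proof of Theorem 5.** By Theorem 1 we may assume that $G$, and hence $L$, exceeds a large constant. Let $T=2^d$ be the largest power of two with $T\le G/4$. Put $s=\lfloor k/(4T)\rfloor$ and $\ell=2Ts$. Then
$$T\ge4,\qquad s\ge\max\{r,T\},\qquad \frac k4\le\ell\le\frac k2,\qquad T^3\ln^6T\le L. \tag{1}$$
Let $\mathcal A$ be a hitting set for $\mathsf{SYM}_r(k)$ of size $m$. By Lemma 2(i) it suffices to prove $m=\Omega(TkL)$.

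Apply Lemma 6 with $\lambda=4m/L$ and let $N=|U|$. Then $\ln(N/k)\ge(L-1)\ln2-L/4\ge L/3$.

For $a\in[\frac13,\frac23]$ put $x_A=T|\mu_A-a|$. The average of $1/(1+x_A^2)$ over this range of $a$ is at most $3\pi/T$. So we can fix $a$ such that
$$\sum_{A\in\mathcal A}\frac1{1+x_A^2}\le\frac{3\pi m}T. \tag{2}$$
Call $A$ *near* if $x_A\le2$, and *far* otherwise.

*Step 1: the deletion process.* For all $\ell$-sets $P\subseteq U$ simultaneously, we define sets
$$P=P_0\supset P_1\supset\cdots\supset P_T,\qquad |P_t|=\ell_t:=\ell-ts\ge Ts .$$
Round $t\in\{0,\ldots,T-1\}$ produces $P_{t+1}$ from $P_t$. Round 0 has *level* 0. A round $t>0$ has level $j\in\{1,\ldots,d\}$ if $t$ is an odd multiple of $T/2^j$. Let
$$g_j=\frac1{4(j+1)^2},\qquad\theta_j=g_0+\cdots+g_j<\frac12,\qquad W_A(t)=|A\cap P_t|-\mu_A\ell_t .$$

All near queries are *marked* in round 0. A far query $A$ is marked in the first round $t$ in which $|W_A(t)|\ge\theta_jx_As$, where $j$ is the level of $t$. Marks depend on $P$ and are never removed. The *state* of $P$ in round $t$ consists of the set of queries marked in rounds $0,\ldots,t$ and the parities of $|A\cap P_t|$ for these queries.

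We claim that *if $P$ and $Q$ have the same state in round $t$, then $|P_t\cap Q_t|\ge s$.*

Suppose not, and let $S$ be the symmetric difference of $P_t$ and $Q_t$. For a marked query, $|A\cap S|$ is even. An unmarked query satisfies $x_A>2$ and $|\mu_A-a|\ell_t\ge x_As$, and it has $|W_A(t)|<x_As/2$ for both $P$ and $Q$. There are two cases.

- If $\mu_A>a$, both $|A\cap P_t|$ and $|A\cap Q_t|$ exceed $a\ell_t+s$. Since $|P_t\cap Q_t|<s$, we get $|A\cap S|>2a\ell_t$.
- If $\mu_A<a$, both are less than $a\ell_t-s$, so $|A\cap S|<2a\ell_t-2s$.

Let $J$ be the set of odd integers in the interval $[2a\ell_t-2s,\,2a\ell_t]$. Then $f_{S,J}$ vanishes on $\mathcal A$. The interval lies in $[0,|S|]$, because $\ell_t\ge3s$ and $|S|>2\ell_t-2s\ge\frac43\ell_t$. It contains at least $s\ge r$ integers of each parity, and $|S|\le2\ell\le k$. So $f_{S,J}\in\mathsf{SYM}_r(k)$, which contradicts the choice of $\mathcal A$ and proves the claim.

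For each state $\sigma$ that occurs in round $t$, fix one $Q$ with this state and put $R(t,\sigma)=Q_t$. If $P$ has state $\sigma$, let $K_t$ consist of the $s$ smallest elements of $P_t\cap R(t,\sigma)$, and put $P_{t+1}=P_t\setminus K_t$. This completes the definition of the process.

From now on $P$ is a uniformly random $\ell$-subset of $U$. Let $Z_A=*$ if $A$ is never marked. Otherwise let $Z_A$ consist of the round in which $A$ is marked and the parity of $|A\cap P|$. We bound $\sum_AH(Z_A)$ from both sides.

*Step 2: the marks carry much information.* The set $P$ is determined by all $Z_A$, the positions of each $K_t$ within its set $R(t,\sigma)$, and $P_T$. Indeed, once $K_0,\ldots,K_{t-1}$ are known, the $Z_A$ give the state $\sigma$ in round $t$, and the positions then give $K_t$.

In each round there are at most $\binom\ell s\le(2eT)^s$ choices of positions. Therefore
$$\ln\binom N\ell\le\sum_AH(Z_A)+\frac\ell2\ln(2eT)+\ln\binom N{\ell/2}.$$
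Since $N\ge k\ge2\ell$, we have
$$\binom N\ell\Big/\binom N{\ell/2}\ge\Bigl(\frac{N-\ell}{\ell}\Bigr)^{\ell/2}\ge\Bigl(\frac Nk\Bigr)^{\ell/2}.$$
Also $\ln(2eT)\le L/6$, by (1) and since $L$ is large. It follows that
$$\sum_AH(Z_A)\ge\frac\ell2\Bigl(\frac L3-\frac L6\Bigr)\ge\frac{kL}{48}. \tag{3}$$

*Step 3: the order of deletion biases few queries.* List the blocks $K_0,\ldots,K_{T-1},P_T$ one after the other, each in an independent uniformly random order. Call the resulting sequence $X_1,\ldots,X_\ell$. Then
$$W_A(t)=\sum_{i>ts}\bigl(\mathbf 1[X_i\in A]-\mu_A\bigr).$$
The sequence determines $P$ and the orders of the blocks, so
$$H(X_1,\ldots,X_\ell)=\ln\binom N\ell+T\ln(s!)+\ln((Ts)!)\ge\ell\ln\frac N\ell+\ell\ln\frac se=\ell\bigl(\ln N-\ln(2eT)\bigr).$$

Let $\nu_i$ be the conditional distribution of $X_i$ given $X_1,\ldots,X_{i-1}$. By the chain rule, $\sum_i\mathbf E[\ln N-H(\nu_i)]\le\ell\ln(2eT)$. Put $D_A=\sum_i|\nu_i(A)-\mu_A|$. The Cauchy–Schwarz inequality and Lemma 6 give
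$$\mathbf E\sum_AD_A^2\le\ell\sum_i\mathbf E\sum_A(\nu_i(A)-\mu_A)^2\le2\lambda\ell^2\bigl(\ln(2eT)+2\bigr).$$

Let $I_A$ be the indicator of the event $D_A>g_ds$, and let $\beta_A=\Pr[I_A=1]$. We have $\ell/s=2T$ and $g_d^{-2}=O(\ln^4T)$. By Markov's inequality and (1),
$$\sum_A\beta_A=O\Bigl(\frac{mT^2\ln^5T}{L}\Bigr)=O\Bigl(\frac m{T\ln T}\Bigr). \tag{4}$$

*Step 4: the marks have small entropy.* Let $A$ be far, and let $t$ be a round of level $j$. Let $p_{A,t}$ be the probability that $A$ becomes marked in round $t$ and $I_A=0$. Suppose that this event occurs.

If $t=0$, then $|W_A(0)|\ge g_0x_As$. If $t>0$, the earlier round $t'=t-T/2^j$ has level less than $j$, and $A$ was not marked in it. Hence
$$|W_A(t)-W_A(t')|\ge(\theta_j-\theta_{j-1})x_As=g_jx_As .$$
In both cases there is a set of at most $\ell/2^j$ consecutive indices $i$, depending only on $t$, over which the sum of $\mathbf 1[X_i\in A]-\mu_A$ has absolute value at least $g_jx_As$.

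Moreover $D_A\le g_ds\le g_jx_As/2$. So over the same indices the martingale differences $\mathbf 1[X_i\in A]-\nu_i(A)$ have a sum of absolute value at least $g_jx_As/2$. Azuma's inequality and $s^2/\ell=s/(2T)\ge\frac12$ yield
$$p_{A,t}\le2\exp\bigl(-2^jg_j^2x_A^2/16\bigr).$$
There are at most $2^j$ rounds of level $j$, and $e^{-y}\le y^{-2}$ for $y>0$. Thus
$$\sum_t\sqrt{p_{A,t}}=O\Bigl(x_A^{-4}\sum_{j\ge0}2^{-j}g_j^{-4}\Bigr)=O(x_A^{-4}). \tag{5}$$

We now use $H(Z_A)\le H(Z_A,I_A)$. If the outcome $(*,0)$ has probability $1-q$, it contributes at most $q$ to this entropy. So the entropy is at most the sum of $p\ln(e/p)$ over the probabilities $p$ of the other outcomes.

Among these, each round $t$ gives two outcomes with $I_A=0$, each of probability at most $p_{A,t}$. For them we use $p\ln(e/p)\le2\sqrt p$. For the at most $2T+1$ outcomes with $I_A=1$ we use $p\ln(e/p)\le2p\ln T+T^{-2}$. With (5), every far query satisfies
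$$H(Z_A)\le O(x_A^{-4})+2\beta_A\ln T+\frac3T .$$
A near query satisfies $H(Z_A)\le\ln2=O(1/(1+x_A^2))$. By (2) and (4),
$$\sum_AH(Z_A)=O(m/T).$$
Together with (3) this gives $m=\Omega(TkL)$. ∎

**Corollary 7** (i) If $r\ge\max\{\sqrt k,\,k/L^{1/4}\}$, the complexity of $\mathsf{SYM}_r(k)$ is $\Theta(k^2L/r)$.

(ii) Let $n\ge2^{k^2}$. Then the complexity of $\mathsf{SYM}(k)$ is $\Omega(k^{3/2}\log n)$, and for $r\ge\sqrt k$ the complexity of $\mathsf{SYM}_r(k)$ is $\Theta(\frac{k^2}r\log n)$.

(iii) Along any sequence of pairs $(n,k)$, the complexity of $\mathsf{SYM}(k)$ is $O(\log|\mathsf{SYM}(k)|)$ if and only if $\min\{k,n/k\}$ is bounded.

**Proof.** The last term in $G$ is $\Omega(L^{1/4})$. In (ii) we have $L=\Theta(\log n)$ and $L\ge k^2/2$. So all lower bounds follow from Theorem 5. The upper bounds in (i) and (ii) follow from Theorem 4. That theorem and Proposition 8 below bound the complexity of $\mathsf{SYM}(k)$ by $O(kL\min\{k,n/k\})$. With Theorem 1 this gives (iii). ∎

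**Remark.** We have not determined the order of the complexity for $r<\sqrt k$. For $\mathsf{SYM}(k)$ and large $n$, the exponent of $k$ lies between $3/2$ and $2$. If $n$ is polynomial in $k$, Theorem 5 exceeds the information theoretic bound by at most a power of $\log n$.

## 5 Many essential variables

All threshold functions can be identified with $n+O(\log n)$ queries, which is within one query of the information theoretic bound [12]. For $\mathsf{SYM}$ that bound is $n\log3+O(1)$, and it is not attained. The following algorithm is that of [12, Theorem 12] with a full scan in place of the binary search.

**Proposition 8** The complexity of $\mathsf{SYM}$ is exactly $2n$.

**Proof.** Ask the $n+1$ sets $\emptyset,\{1\},\{1,2\},\ldots,[n]$. They meet $S$ in every cardinality, so the function is constant if all answers agree. Otherwise two consecutive sets $B$ and $B\cup\{b\}$ have different answers, and $b$ is essential. The query $B\cup\{i\}$ decides whether $i>b$ is essential, and $(B\cup\{b\})\setminus\{i\}$ does so for $i<b$. After these $n-1$ queries $S$ is known, and the first answers give $J$.

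For the lower bound, let the target be the disjunction of all variables. It differs from the disjunction of $[n]\setminus\{i\}$ only at $\{i\}$, so all $n$ singletons must be asked. For each $j\in\{0,2,3,\ldots,n\}$, another symmetric function differs from it only on sets of size $j$. This forces $n$ more queries. ∎

This lower bound uses functions in which almost all variables are essential. For $k=\lfloor n/2\rfloor$ such functions are excluded, and the information theoretic bound is at most $\frac32n+1$. Nevertheless the algorithm stays asymptotically optimal.

We use Edmonds' theorem [8]: a set $Y$ in a matroid can be partitioned into $q$ independent sets if $|X|\le q\operatorname{rank}(X)$ for all $X\subseteq Y$.

**Theorem 9** For $k\ge\lfloor n/2\rfloor$, the complexity of $\mathsf{SYM}(k)$ is at least $2n-O(n^{3/4}\log^{1/4}n)$.

**Proof.** Let $n$ be large, $\Delta=\sqrt{n\ln n}$, and $w=\lceil10\sqrt{n\Delta}\,\rceil$, so that $w^2/n\ge100\Delta$. Let $\mathcal A$ be as in Lemma 2(ii) with $m=n-2w$. We show that at least $2^{n-w-1}$ functions of the class vanish on $\mathcal A$. This gives the lower bound $2n-3w-1$.

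Consider the $\lfloor n/w\rfloor$ intervals $(u,u+w)\subseteq[0,n]$ with $u$ a multiple of $w$. One of them contains the sizes of at most
$$\frac{n-2w}{\lfloor n/w\rfloor}\le w-\frac{w^2}n$$
queries. Call these queries *middle*, those of size at most $u$ *small*, and those of size at least $u+w$ *large*. Add the small set $\emptyset$ and the large set $[n]$ to $\mathcal A$.

Fix a set $E_0$ of $\lceil10\Delta\rceil$ elements. Let $V\subseteq\mathbb F_2^n$ be the space of all sets that avoid $E_0$ and meet every middle query in an even number of elements. Its codimension $c$ satisfies $c\le w-w^2/n+11\Delta\le w$. For $X\subseteq[n]$ let $\rho(X)$ be the dimension of the projection of $V$ to the coordinates in $X$. Then $\rho(X)\ge|X|-c$.

We first remove coordinates that are strongly dependent. Let $q=\lceil2n/w\rceil+1$, and choose $E\subseteq[n]$ to maximize $|E|-q\rho(E)$. Adding an element of $E_0$ does not change $\rho$, so $E\supseteq E_0$. Comparison with the empty set gives $q\rho(E)\le|E|\le\rho(E)+c$. Hence $\rho(E)\le c/(q-1)\le w^2/(2n)$, and
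$$|E|\le c+\rho(E)\le w-39\Delta. \tag{6}$$
The space $V'=\{S\in V:S\cap E=\emptyset\}$ has dimension $n-c-\rho(E)\ge n-w$.

The coordinate functionals on $V'$ define a matroid on $[n]\setminus E$. The rank of $X$ in it is $\rho(X\cup E)-\rho(E)$, which is at least $|X|/q$ by the maximality of $E$. Take a basis $B_0$. At most $w$ elements remain, and Edmonds' theorem partitions them into independent sets $B_1,\ldots,B_q$.

Let $S$ be uniform in $V'$. For each $i$, the set $S\cap B_i$ is a uniform subset of $B_i$. By Hoeffding's inequality, $|A\cap S\cap B_i|$ differs from $|A\cap B_i|/2$ by more than $\sqrt{2|B_i|\ln n}$ with probability at most $2n^{-4}$. There are at most $n^2$ pairs $(A,i)$, and $qw\le4n$. So at least half of all $S\in V'$ satisfy
$$\Bigl|\,|A\cap S|-\tfrac12|A\setminus E|\,\Bigr|\le\sqrt{2\ln n}\,\bigl(\sqrt n+\sqrt{qw}\bigr)\le5\Delta\qquad\text{for all }A\in\mathcal A .$$

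Fix such an $S$. Taking $A=[n]$ and using $|E|\ge10\Delta$ gives $|S|\le n/2$. Every small query has $|A\cap S|\le u/2+5\Delta$. By (6), every large query has $|A\cap S|\ge u/2+14\Delta$.

Let $j$ be an odd integer strictly between these two numbers. Then $0<j<|S|$, because $[n]$ is large. The middle queries have even intersections with $S$. Thus $f_{S,\{j\}}$ belongs to $\mathsf{SYM}(k)$ and vanishes on $\mathcal A$. Different sets $S$ give different functions, so there are at least $2^{n-w-1}$ of them. ∎

## References

[1] N. Alon, E. Fachini, and J. Körner. Locally thin set families. *Combinatorics, Probability and Computing*, 9, 2000.

[2] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[3] N. Balachandran, R. Mathew, T.K. Mishra, and S.P. Pal. Bisecting and D-secting families for set systems. arXiv:1604.01482, 2016.

[4] A. Belovs. Quantum algorithms for learning symmetric juntas via the adversary bound. arXiv:1311.6777, 2013.

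[5] N.H. Bshouty and A. Costa. Exact learning of juntas from membership queries. arXiv:1706.06934, 2017.

[6] P. Damaschke. Adaptive versus nonadaptive attribute-efficient learning. *Machine Learning*, 41:197–215, 2000.

[7] A. De Bonis, L. Gąsieniec, and U. Vaccaro. Optimal two-stage algorithms for group testing problems. *SIAM Journal on Computing*, 34:1253–1270, 2005.

[8] J. Edmonds. Minimum partition of a matroid into independent subsets. *Journal of Research of the National Bureau of Standards*, 69B:67–72, 1965.

[9] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176, 2020.

[10] J. Komlós and A.G. Greenberg. An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels. *IEEE Transactions on Information Theory*, 31:302–306, 1985.

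[11] R.J. Lipton, E. Markakis, A. Mehta, and N.K. Vishnoi. On the Fourier spectrum of symmetric Boolean functions with applications to learning symmetric juntas. In *Proc. 20th Conf. on Computational Complexity*. IEEE, 2005.

[12] R. Uehara, K. Tsuchida, and I. Wegener. Identification of partial disjunction, parity, and threshold functions. *Theoretical Computer Science*, 230:131–147, 2000.
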